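\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,pifont,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\opt}{opt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

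\begin{document}

\title{A classification of orthogonally invariant generalized matrix nearness problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the constraints on the singular values of a rectangular matrix $X$ under which the minimum of $\norm{A-BXC}$ can be approximated in polynomial time. The constraint need not be convex, smooth, or a sum over singular values; we only assume that it has a limit as the dimension grows. If the limit is a union of convex invariant sets and a rank constraint, then for data of bounded norm and condition number the problem can be solved to any fixed additive accuracy. In every other case it is NP-hard to approximate. We prove the same classification for constraints on the eigenvalues of a symmetric $X$, where the exception for rank disappears.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim solved the generalized matrix nearness problem
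\begin{equation}\label{eq:main}
\min_{X\in \mathcal{X}}\;\norm{A-BXC},
\end{equation}
where $\norm{\,\cdot\,}$ is the Frobenius norm, for a list of constraint sets $\mathcal{X}$. Two of their methods concern us. If $\mathcal{X}$ is convex, an iteration built on the projection onto $\mathcal{X}$ converges to a global minimizer. If $\mathcal{X}$ is a rank constraint, the substitution $X\mapsto BXC$ leads to a closed form, which goes back to Sondermann \cite{Son} and to Friedland and Torokhti \cite{FT}. More cases are solved in \cite{WLL}, and \cite{NP} is a recent survey.

When $B=C=I$, no such list is needed for orthogonally invariant constraints: one singular value or eigenvalue decomposition reduces any of them to a problem about vectors; see \cite{Wang} for a general account. We ask which of these constraints remain tractable once $B$ and $C$ are present, and answer the question for
\begin{dingautolist}{192}
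\item\label{it:sv} singular value constraints: $X$ is rectangular, with any condition on its singular values;
\item\label{it:ev} eigenvalue constraints: $X$ is symmetric, with any condition on its eigenvalues.
\end{dingautolist}
Our only assumption is that the constraint has a limit as the dimension grows, in the sense of Section~\ref{sec:prof}. Call the set of matrices with the same singular values (in case \ref{it:ev}, eigenvalues) as $X$ the orbit of $X$. Theorem~\ref{thm:main} says the following about the limiting constraint.
\begin{enumerate}[\upshape (i)]
\item Suppose that with every feasible $X$, either the convex hull of its orbit is feasible or, in case \ref{it:sv}, all matrices of no larger rank are feasible. Then \eqref{eq:main} can be solved to any fixed additive accuracy, for data of bounded norm and condition number, by a bounded number of calls to the two methods above.
\item Otherwise \eqref{eq:main} is NP-hard to approximate, already for such data.
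\end{enumerate}
So unless $\mathrm{P}=\mathrm{NP}$, the two methods account for every tractable constraint in this setting. The dividing line is not convexity. The nonconvex constraint that bounds the product of the spectral and nuclear norms is tractable. On the other hand, it is hard to bound the condition number of $X$, to bound the sum of its trailing singular values, or to combine the rank constraint with the norm, symmetry, or positive semidefiniteness constraints of \cite{LL}.

The closest earlier results concern particular sets. Shu \cite{Shu} proved that \eqref{eq:main} is NP-hard to solve exactly over matrices with orthonormal columns, and Chen and Xia \cite{CX} proved a related result on the orthogonal group. Quadratic objectives without the product structure of \eqref{eq:main} are NP-hard over Grassmann, Stiefel, and flag manifolds \cite{LLY,LLT} and over rank-one matrices \cite{GG}. For vectors, hardness is known for a broad class of separable concave penalties \cite{CGW}. The difficulty here is that we have no formula for the constraint. We will instead show that a constraint that is not hard must be preserved by three operations on singular values: lowering them, taking geometric means, and, outside a rank constraint, taking arithmetic means.

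Throughout, $\norm{\,\cdot\,}_2$ and $\norm{\,\cdot\,}_*$ are the spectral and nuclear norms, $\ip{X,Y}=\tr(X^\tp Y)$, and $[X,Y]=XY-YX$. We take $X\in\R^{p\times q}$ with $p\ge q$, and $p=q$ in case \ref{it:ev}. The matrices $B$ and $C$ are square and invertible; the case where $B$ has full column rank and $C$ has full row rank reduces to this as in \cite[Section~2]{LL}.

\section{Constraints via profiles}\label{sec:prof}

A \emph{profile} is a probability measure with finite second moment, on $[0,\infty)$ in case \ref{it:sv} and on $\R$ in case \ref{it:ev}. The profile $\mu_X$ of $X$ gives mass $1/q$ to each singular value, respectively eigenvalue, of $X$. We write $\delta_s$ for a point mass, $\bar\mu$ for the mean of $\mu$, and $Q_\mu$ for its nondecreasing quantile function on $(0,1)$. We also set
\[
e_a(\mu)\coloneqq\int (s-a)^2\,d\mu,\qquad \rank\mu\coloneqq1-\mu(\{0\}),\qquad \cR_r\coloneqq\{\mu:\rank\mu\le r\}.
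\]
Distances between profiles are measured by $W(\mu,\nu)\coloneqq\norm{Q_\mu-Q_\nu}_{L^2}$. By \cite{HW,Mir},
\begin{equation}\label{eq:mirsky}
W(\mu_X,\mu_Y)\le\norm{X-Y}/\sqrt q .
\end{equation}
Given $X$ and $\mu_Y$, equality is attained by a $Y$ with the singular vectors or eigenvectors of $X$.

We write $\mu_j\to\mu$ if $W(\mu_j,\mu)\to0$, and $\mu_j\wto\mu$ if $\mu_j$ converges weakly to $\mu$ with bounded second moments. Every sequence with bounded second moments has a subsequence that converges in the latter sense. Under $\wto$, integrals of continuous functions of at most linear growth converge, and integrals of nonnegative continuous functions are lower semicontinuous. A set of profiles is \emph{closed} if it is closed under $\wto$.

A \emph{constraint} is a sequence $(\cS_q)$ in which $\cS_q$ is a set of profiles of matrices with $q$ columns. A matrix $X$ is \emph{feasible} if $\mu_X\in\cS_q$. The \emph{limit set} $\cS$ consists of all $\mu$ such that $\mu_j\wto\mu$ for some $\mu_j\in\cS_{q_j}$ with $q_j\to\infty$. The constraint is \emph{regular} if $\cS\ne\varnothing$ and
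\[
\dist(\mu,\cS_q)\to0\quad\text{as }q\to\infty,\quad\text{for every }\mu\in\cS.
\]
A diagonal argument shows that $\cS$ is then closed. If the feasible matrices have uniformly bounded spectral norm, regularity just says that the sets $\cS_q$ converge in the Hausdorff metric.

Majorization extends to profiles. We write $\nu\prec\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi$, and $\nu\prec_w\mu$ if this holds for all nondecreasing convex $\varphi$. The convex hull of the orbit of $X$ is $\{Y:\mu_Y\prec_w\mu_X\}$ in case \ref{it:sv} and $\{Y:\mu_Y\prec\mu_X\}$ in case \ref{it:ev} \cite{MOA}. We call $\cS$ \emph{tame} if every $\mu\in\cS$ satisfies
\begin{alignat*}{2}
&\{\nu:\nu\prec_w\mu\}\subseteq\cS\quad\text{or}\quad\cR_{\rank\mu}\subseteq\cS &\qquad&\text{in case \ref{it:sv}},\\
&\{\nu:\nu\prec\mu\}\subseteq\cS &&\text{in case \ref{it:ev}}.
\end{alignat*}

An input consists of rational matrices $A,B,C$ of sizes $p\times q$, $p\times p$, $q\times q$. It is \emph{$\kappa$-bounded} if $A,B,B^{-1},C,C^{-1}$ have spectral norms at most $\kappa$. Its value is
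\[
\opt\coloneqq\inf\bigl\{\norm{A-BXC}/\sqrt q:\mu_X\in\cS_q\bigr\}.
\]

\begin{theorem}[Classification]\label{thm:main}
Fix a regular constraint of type \ref{it:sv} or \ref{it:ev}, with limit set $\cS$.
\begin{enumerate}[\upshape (a)]
\item\label{main:a} If $\cS$ is tame, then for all $\kappa\ge1$ and $\varepsilon>0$ there are $q_0$ and a polynomial-time algorithm that computes $\opt$ within $\varepsilon$ on all $\kappa$-bounded inputs with $q\ge q_0$.
\item\label{main:b} If $\cS$ is not tame, then there are $\kappa\ge1$ and $\varepsilon>0$ for which this task is NP-hard for every $q_0$. So is computing $\opt$ within a factor $1+\varepsilon$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:alg} and part (b) in Sections~\ref{sec:hard} and \ref{sec:class}.

\section{Approximate solutions via SVD}\label{sec:alg}

Let $\cS$ be tame. In case \ref{it:sv}, write $\cS=\cK\cup\cR_r$, where $\cK$ is the largest subset of $\cS$ that is closed downwards under $\prec_w$ and $r$ is maximal. In case \ref{it:ev}, let $\cK=\cS$ and omit all references to rank. Fix $\kappa\ge1$ and $0<\varepsilon\le\kappa^{-3}$. In this section $q$ is large, and implied constants depend only on $\kappa$ and the constraint.

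By regularity $\opt=O(1)$. So there is a constant $\Lambda$ such that every feasible $X$ whose value is within $\varepsilon$ of $\opt$ has $\norm X^2\le\Lambda q$. We first remove the large singular values of such an $X$. Set $L_1=\varepsilon^{-1}\exp(\Lambda/\varepsilon^2)$. Since $\int_0^\infty2L\,\mu_X(\abs s>L)\,dL\le\Lambda$, there is $L\in[\varepsilon^{-1},L_1]$ with $L^2\mu_X(\abs s>L)\le\varepsilon^2$. Let $X_L$ be $X$ with its singular values or eigenvalues clipped to $[-L,L]$, and let $P$ be the orthogonal projector onto the kernel of $B(X-X_L)C$. Then $I-P$ has rank at most $\varepsilon^2q/L^2$, and $\norm{A-BX_LC}_2\le2\kappa^2L$. Hence
\begin{equation}\label{eq:clip}
\norm{A-BXC}\ge\norm{(A-BX_LC)P}\ge\norm{A-BX_LC}-2\kappa^2\varepsilon\sqrt q .
\end{equation}

Let $\cS^0$ be the set of profiles in $\cS$ supported in $[-2L_1,2L_1]$, which is compact for $W$. We claim that $\mu_{X_L}$ is within $O(\varepsilon)$ of $\cS^0$. It suffices to check this along sequences with $q\to\infty$ for which $\mu_X\wto\mu\in\cS$ and $L$ converges. Then $\mu_{X_L}\to\mu'$, the clipped version of $\mu$. In case \ref{it:sv}, tameness gives $\mu'\in\cS$. In case \ref{it:ev}, write $s=u(s)+v(s)$, with $u$ the clipping map, and let $\bar v=\int v\,d\mu$, so that $\abs{\bar v}\le\Lambda\varepsilon$. For convex $\varphi$ with right derivative $\varphi'$,
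\[
\varphi(s)\ge\varphi(u(s)+\bar v)+\varphi'(u(s)+\bar v)\,(v(s)-\bar v).
\]
The last term has nonnegative integral, because both factors are nondecreasing and the second has mean zero. So the translate of $\mu'$ by $\bar v$ is majorized by $\mu$ and lies in $\cS^0$. This proves the claim.

Choose an $\varepsilon$-net $\nu_1,\dots,\nu_J$ in $\cK\cap\cS^0$. Let $y_j'\in\R^q$ list the averages of $Q_{\nu_j}$ over $q$ equal intervals. The profile of $\diag(y_j')$ is majorized by $\nu_j$ and converges to it. Replacing $Q_{\nu_j}$ by a fixed rational step function gives a computable $y_j$ with $\norm{y_j-y_j'}\le\varepsilon\sqrt q$. Let $\mathcal{O}_j$ be the convex hull of the matrices with singular values, respectively eigenvalues, $y_j$. Choose a rational $r'\in[0,r]$ with $(r-r')L_1^2\le\varepsilon^2$. The number $J$, the step functions, and $r'$ do not depend on the input. We summarize the method in Algorithm~\ref{algo}.

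\begin{algorithm}[htb]
\caption{Generalized nearness under a tame constraint}\label{algo}
\begin{algorithmic}[1]
\Require $\kappa$-bounded $A,B,C$;
\State for $j=1,\dots,J$, minimize $\norm{A-BX_jC}$ over $X_j\in\mathcal{O}_j$ to accuracy $\varepsilon$;
\State in case \ref{it:sv}, compute a best approximation $A'$ of $A$ of rank at most $\lfloor r'q\rfloor$ by \textsc{svd}, and set $X_0=B^{-1}A'C^{-1}$;
\Ensure $\min_j\norm{A-BX_jC}/\sqrt q$.
\end{algorithmic}
\end{algorithm}

Each $\mathcal{O}_j$ is given by bounds on sums of the largest singular values or eigenvalues, together with a trace equation in case \ref{it:ev}. So line~1 consists of convex programs solvable in polynomial time. One may also use \cite[Algorithm~5]{LL} for them.

By the claim and \eqref{eq:mirsky}, $X_L$ is within $O(\varepsilon\sqrt q)$ of some $\mathcal{O}_j$ or of a matrix of rank at most $\lfloor r'q\rfloor$. With \eqref{eq:clip}, the output is at most $\opt+O(\varepsilon)$. Conversely, replacing $y_j$ by $y_j'$ in a convex combination representing $X_j$ shows that $\mu_{X_j}$ is within $\varepsilon$ of $\cS^0$ for $j\ge1$. Also $\mu_{X_0}\in\cS^0$, because $\norm{X_0}_2\le\kappa^3\le L_1$. By regularity and compactness, every profile in $\cS^0$ is within $\varepsilon$ of $\cS_q$ for large $q$. So every $X_j$ is within $O(\varepsilon\sqrt q)$ of a feasible matrix, and the output is at least $\opt-O(\varepsilon)$. Rescaling $\varepsilon$ proves Theorem~\ref{thm:main}(a).

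\section{Hardness via commutators}\label{sec:hard}

All our reductions start from one problem, that of solving a Sylvester equation approximately by an orthogonal matrix. We prove that it is hard and then embed it in \eqref{eq:main} in two ways.

\subsection{An orthogonal Sylvester problem}

We recall two known results. The first is due to Berman and Karpinski \cite{BK}. There is $\gamma_1>0$ such that, given a cubic graph on $m$ vertices and an integer $k\le3m/2$, it is NP-hard to distinguish whether some cut leaves at most $k$ edges uncut or every cut leaves at least $k+\gamma_1m$ edges uncut.

The second follows from Selberg's theorem \cite[Section~4.4]{Lub}. Let $g_1=\begin{bsmallmatrix}1&1\\0&1\end{bsmallmatrix}$ and $g_2=g_1^\tp$. There is $c>0$ such that, for every field $\mathbb F$ of prime order and every orthogonal representation of $\operatorname{SL}_2(\mathbb F)$,
\begin{equation}\label{eq:selberg}
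\norm{g_1y-y}+\norm{g_2y-y}\ge c\norm y
\end{equation}
whenever $y$ is orthogonal to the invariant vectors. Applying such a bound to a conjugation action is the standard construction of a quantum expander \cite{Har}. We add a third matrix to tell many copies of the expander apart.

\begin{lemma}\label{lem:exp}
Given $m$, one can construct in time polynomial in $m$ an integer $d$ and signed permutation matrices $T_1,T_2,T_3$ of order $md$ that commute with $\mathcal D\coloneqq\{\diag(x)\otimes I_d:x\in\R^m\}$ and satisfy
\[
\dist(Y,\mathcal D)=O\Bigl(\sum\nolimits_{j}\norm{[T_j,Y]}\Bigr)
\]
for all $Y$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Take a power of two $w$ with $m<w\le2m$, and $d$ such that $d-1$ is a prime between $w$ and $2w$. Take $m$ nonconstant rows of the Sylvester--Hadamard matrix of order $w$, and append to each the same sign vector of length $d-w$ and sum zero. This gives $z_1,\dots,z_m\in\{\pm1\}^d$, each with sum zero, any two of which differ in at least $d/4$ places. Let $T_3=\diag(z_1,\dots,z_m)$. For $j=1,2$, let $T_j=I_m\otimes G_j$, where $G_j$ is the permutation matrix of $g_j$ on the projective line over $\mathbb F_{d-1}$.

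We may assume $Y\perp\mathcal D$. The action on the projective line is doubly transitive, so the matrices invariant under conjugation are those with a constant diagonal and a constant off-diagonal part. Let $Y'$ be the blockwise orthogonal projection of $Y$ onto such matrices. By \eqref{eq:selberg}, $\norm{Y-Y'}=O(\norm{[T_1,Y]}+\norm{[T_2,Y]})$.

The map $[T_3,\cdot\,]$ multiplies entry $(i,j)$ of block $(u,v)$ by $z_u(i)-z_v(j)$. This factor is $\pm2$ on at least $d^2/2-d\ge d(d-1)/4$ off-diagonal entries of each block, and on at least $d/4$ diagonal entries if $u\ne v$. As the main diagonal of $Y'$ is zero, we get $\norm{Y'}\le\norm{[T_3,Y']}\le\norm{[T_3,Y]}+2\norm{Y-Y'}$.
\end{proof}

From now on $n=6\ell$ and $S\coloneqq\diag(1,\dots,6)\otimes I_\ell$. For a skew-symmetric $N$ of order $n$, let
\begin{equation}\label{eq:h}
h(U)\coloneqq\frac1n\norm{[S,U]-N}^2=\frac1n\bigl(\norm{[S,U]}^2-2\ip{[S,N],U}+\norm N^2\bigr).
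\end{equation}

\begin{theorem}\label{thm:core}
There is $\gamma_0>0$ such that, given rational $N$ and $\tau_0$ with $\norm N_2$ and $\abs{\tau_0}$ bounded by a constant, it is NP-hard to distinguish between the following cases:
\begin{enumerate}[\upshape (i)]
\item \emph{yes}: $h(R)\le\tau_0$ for some symmetric orthogonal $R$ with $\tr R=0$;
\item \emph{no}: $h(U)\ge\tau_0+\gamma_0$ for all orthogonal $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start with a cubic graph as above, and let $u(x)$ be the number of edges left uncut by $x\in\{\pm1\}^m$. Passing to two disjoint copies of the graph, we may assume that $u$ has a minimizer with sum zero. Write the adjacency matrix as a sum of permutation matrices $\Pi_1+\Pi_2+\Pi_3$. With the notation of Lemma~\ref{lem:exp}, put $\ell=md$ and $P_j=\Pi_j\otimes I_d$. For $D=\diag(x)\otimes I_d$,
\begin{equation}\label{eq:cut}
\sum\nolimits_j\norm{DP_j+P_jD}^2=8d\,u(x).
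\end{equation}
Let $K$ be a large integer constant; implied constants do not depend on it. Let $N_0$ be the skew-symmetric $6\times6$ block matrix whose nonzero blocks above the diagonal are
\[
(N_0)_{13}=(N_0)_{23}=(N_0)_{1,3+j}=KI,\qquad(N_0)_{2,3+j}=KT_j,\qquad(N_0)_{3,3+j}=P_j,
\]
for $j=1,2,3$. Set
\[
\varepsilon=K^{-3},\qquad N=\varepsilon N_0,\qquad\tau_0=\varepsilon^2(4dk+\gamma_1\ell)/n,\qquad\gamma_0=\varepsilon^2\gamma_1/6,
\]
and let $g(U)=\norm{U^\tp N_0+N_0U}^2$.

Suppose $u(x)\le k$, where $x$ has sum zero. Then $\Delta=\diag(-D,-D,D,D,D,D)$ has trace zero, and $g(\Delta)\le16dk$ by \eqref{eq:cut}. Let $E$ be the symmetric matrix with zero diagonal blocks and $[S,E]=N_0$. The matrix $F=\varepsilon(E-\Delta E\Delta)/2$ anticommutes with $\Delta$, and $\norm F_2=O(\varepsilon K)$. So
\[
R=\Delta(I-F^2)^{1/2}+F
\]
is symmetric and orthogonal. Its trace is an integer that varies continuously as $F$ is scaled to zero, so $\tr R=0$. Moreover $[S,R]-N=-\varepsilon(N_0+\Delta N_0\Delta)/2+O(\varepsilon/K)$ in spectral norm. Thus $nh(R)\le\varepsilon^2(4dk+O(\ell/K))\le n\tau_0$.

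Conversely, suppose $U$ is orthogonal and $h(U)<\tau_0+\gamma_0$. Since $U^\tp[S,U]=U^\tp SU-S$ is symmetric, $nh(U)$ is at least the squared norm of the skew-symmetric part of $U^\tp N$, which is $\varepsilon^2g(U)/4$. Hence
\begin{equation}\label{eq:g}
g(U)<16dk+8\gamma_1\ell=O(\ell).
\end{equation}
Also $\norm{[S,U]}=O(\sqrt\ell/K^2)$, so $U$ is within $O(\sqrt\ell/K^2)$ of its block diagonal part $U'=\diag(U_1,\dots,U_6)$. It follows that $g(U')\le g(U)+O(\ell/K)$.

Write $\approx$ for equality up to $O(\sqrt\ell/K)$ in Frobenius norm. The blocks of $g(U')$ that carry the factor $K$ give
\[
-U_1^\tp\approx-U_2^\tp\approx U_3\approx U_4\approx U_5\approx U_6,\qquad[T_j,U_3]\approx0.
\]
By Lemma~\ref{lem:exp}, $U_3\approx D'$, where $D'=\diag(x')\otimes I_d$ is its orthogonal projection onto $\mathcal D$. We have $\abs{x'_v}\le1$ and $\norm{D'}^2\ge\ell-O(\ell/K^2)$. If $x$ is the sign vector of $x'$, then $\norm{D-D'}^2\le\ell-\norm{D'}^2$, so $U_3\approx D$. The remaining blocks and \eqref{eq:cut} now give $g(U)\ge16d\,u(x)-O(\ell/K)$. For large $K$, \eqref{eq:g} yields $u(x)<k+\gamma_1m$.
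\end{proof}

\subsection{Gadgets and minors}

It is convenient to allow entries of $X$ to be prescribed. A \emph{gadget} for a closed set $\cS$ assigns to each input of Theorem~\ref{thm:core} the following real data:
\begin{itemize}
\item matrices $A,B,C$ of order $n$, with $A,B^{\pm1},C^{\pm1}$ of spectral norm $O(1)$;
\item a matrix $M\in\R^{p\times q}$ with zero leading $n\times n$ block, where $n\le q\le p=O(n)$ and $\norm M^2=O(n)$;
\item a number $\tau=O(1)$.
\end{itemize}
For $Y\in\R^{n\times n}$, let $X(Y)$ be $M$ with $Y$ as its leading block, and let $f(Y)=\norm{A-BYC}^2/n$. In case \ref{it:ev}, $M$ and $Y$ are symmetric. We require three properties.
\begin{enumerate}[\upshape (G1)]
\item The sizes $p,q$ are computable in polynomial time. For each fixed $\varepsilon>0$, so are rational approximations of $A,B,C,\tau$ within $\varepsilon$ in spectral norm, and a rational approximation of $M$ within $\varepsilon\sqrt n$ in Frobenius norm whose spectral norm is bounded in terms of $\varepsilon$.
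\item There is $\mu_*\in\cS$ such that, along every sequence of yes-inputs with $n\to\infty$, there are $Y$ with $\mu_{X(Y)}\to\mu_*$ and $\limsup\,(f(Y)-\tau)\le0$.
\item There is $\gamma>0$ such that, along every sequence of no-inputs with $n\to\infty$, we have $\liminf\,(f(Y)-\tau)\ge\gamma$ whenever $\mu_{X(Y)}\wto\mu\in\cS$.
\end{enumerate}
Prescribed entries can be removed by the method of weighting, as in constrained least squares \cite{VL}.

\begin{lemma}\label{lem:real}
If the limit set of a regular constraint has a gadget, then the conclusion of Theorem~\ref{thm:main}(b) holds.
\end{lemma}
\begin{proof}
For an integer $K\ge1$, let $\widehat B=\diag(B,KI)$, $\widehat C=\diag(C,KI)$, and $\widehat A=\widehat BM\widehat C+\diag(A,0)$. If $X$ has leading block $Y$, then
\[
\norm{\widehat A-\widehat BX\widehat C}^2=nf(Y)+\norm{\widehat B(X-X(Y))\widehat C}^2,
\]
and the last term is at least a constant times $K^2\norm{X-X(Y)}^2$. Form the same matrices from the approximations in (G1) with accuracy $K^{-3}$. This changes the residual by $O((\sqrt n+\norm X)/K)$ and gives a $\kappa$-bounded rational input, with $\kappa$ depending on $K$. Let $V$ be $q\opt^2/n$ for this input.

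For yes-inputs, regularity and \eqref{eq:mirsky} give a feasible matrix within $o(\sqrt n)$ of the matrix $X(Y)$ in (G2). So $V\le\tau+\gamma/3$ if $K$ is large and $n$ is large in terms of $K$.

We claim that for all large $K$, all sufficiently large no-inputs have $V\ge\tau+2\gamma/3$. Otherwise there is a sequence of no-inputs with $K,n\to\infty$, and feasible $X$, such that
\[
\norm X^2=O(n),\qquad\norm{X-X(Y)}=o(\sqrt n),\qquad f(Y)\le\tau+2\gamma/3+o(1).
\]
Along a subsequence $\mu_X\wto\mu\in\cS$, and hence $\mu_{X(Y)}\wto\mu$. This contradicts (G3).

Fix a large $K$. Since $q=\Theta(n)$ and $\tau=O(1)$, we have a constant additive and a constant multiplicative gap in $\opt$. Graphs of bounded size can be decided directly.
\end{proof}

A \emph{minor} of a closed set $\cS$ is a set of the form
\[
\{\rho:\theta\rho+(1-\theta)\beta\in\cS\},
\]
where $\theta\in(0,1]$ is rational and $\beta$ is a profile. Minors are closed, and a minor of a minor is a minor.

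\begin{lemma}\label{lem:minor}
If a minor of $\cS$ has a gadget, then so does $\cS$.
\end{lemma}
\begin{proof}
Replace $M$ by $\diag(M,D)$, where the diagonal matrix $D$ lists the averages of $Q_\beta$ over $\lfloor q(1-\theta)/\theta\rfloor$ equal intervals. If $\theta<1$, then $\mu_D\to\beta$, so (G2) and (G3) carry over. For (G1), approximate $Q_\beta$ in $L^2$ by a rational step function.
\end{proof}

In the two constructions below, all data are formed from $N$, $\tau_0$, fixed functions of $S$, and fixed real constants, so (G1) holds. We write $c_0$ for a bounded quantity of this kind that does not depend on $Y$.

\subsection{Lowering singular values}

This subsection concerns case \ref{it:sv}. Call $\cS$ \emph{solid} if $\mu\in\cS$ and $Q_\nu\le Q_\mu$ imply $\nu\in\cS$. Equivalently, mass may be moved towards zero without leaving $\cS$. Minors of solid sets are solid.

\begin{theorem}\label{thm:solid}
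A closed set that is not solid has a gadget with $p=2q$.
\end{theorem}
\begin{proof}
Take $\nu\notin\cS$ such that some $\mu\in\cS$ has $Q_\mu\ge Q_\nu$. Among all such $\mu$, consider those of least second moment, and among these choose one of least mean. Both minima are attained since $\cS$ is closed. As $\mu\ne\nu$, there are a common continuity point $x$ of $Q_\mu$ and $Q_\nu$ and a number $b$ with $Q_\nu(x)<b<c\coloneqq Q_\mu(x)$. Put $\alpha=(c^2-b^2)/6$.

We will choose a small $\varepsilon$, and then $t\le\varepsilon^2$; implied constants depend on neither. Take an interval around $x$, of rational length $\theta$, on which $Q_\nu\le b$ and $\abs{Q_\mu-c}\le\varepsilon$. Let $\rho_*$ be the distribution of $Q_\mu$ on this interval. Write $\mu=\theta\rho_*+(1-\theta)\beta$, and let $\cT$ be the corresponding minor.

If $\rho\in\cT$ is supported in $[b,\infty)$, then $\theta\rho+(1-\theta)\beta$ was a candidate for $\mu$. So $e_0(\rho)\ge e_*\coloneqq e_0(\rho_*)$, and $\bar\rho\ge\bar\rho_*$ in case of equality. By compactness there is $\eta>0$ such that, for these $\rho$,
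\begin{equation}\label{eq:stab}
e_0(\rho)\le e_*+\eta\quad\Longrightarrow\quad\bar\rho\ge\bar\rho_*-\varepsilon^2 .
\end{equation}

We construct a gadget for $\cT$. Let
\[
X=X(Y)=\begin{bmatrix}Y\\(c^2I-\alpha S)^{1/2}\end{bmatrix},\qquad B=(I-tS)^{1/2},\qquad C=I,\qquad A=tB^{-1}G,
\]
where $G=\frac12\sqrt\alpha\,[S,N]S^{-1/2}$. Then $f(Y)=c_0+e_0(\mu_X)+tk(Y)$, where
\[
nk(Y)=\alpha\norm S^2+\tfrac\alpha2\norm N^2-\tr(SYY^\tp)-2\ip{G,Y}.
\]
By \eqref{eq:h}, $k(U(\alpha S)^{1/2})=\alpha h(U)/2$ for orthogonal $U$. On matrices of norm $O(\sqrt n)$, the function $k$ has Lipschitz constant $O(1/\sqrt n)$. Set
\[
\tau=c_0+e_*+\tfrac12t\alpha(\tau_0+\gamma_0/3),\qquad\gamma=t\alpha\gamma_0/6 .
\]

For a yes-input, take a diagonal $\Sigma$ with $\norm{\Sigma-cI}_2\le\varepsilon$ and $\mu_\Sigma\to\rho_*$, and let $Y=R(\Sigma^2-c^2I+\alpha S)^{1/2}$. Then $X^\tp X=\Sigma^2$ and $k(Y)\le\alpha\tau_0/2+O(\varepsilon)$. This gives (G2).

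For (G3), it suffices to consider sequences with $\mu_X\wto\rho\in\cT$ and $f(Y)\le\tau+\gamma$. Then $e_0(\mu_X)\le e_*+O(t)$. Since $H\coloneqq(X^\tp X)^{1/2}\succeq bI$, the profile $\rho$ is supported in $[b,\infty)$. Thus $\liminf e_0(\mu_X)\ge e_*$, and \eqref{eq:stab} applies if $t$ is small. For large $n$,
\[
\frac1n\norm{H-\bar\rho_*I}^2=e_0(\mu_X)-2\bar\rho_*\bar\mu_X+\bar\rho_*^{\,2}\le e_*-\bar\rho_*^{\,2}+O(\varepsilon^2)=O(\varepsilon^2).
\]
Hence $\norm{Y^\tp Y-\alpha S}_*=\norm{H^2-c^2I}_*=O(\varepsilon n)$. The Powers--St\o rmer inequality \cite{PS} states that $\norm{P^{1/2}-Q^{1/2}}^2\le\norm{P-Q}_*$ for $P,Q\succeq0$. It shows that $Y$ is within $O(\sqrt{\varepsilon n})$ of $U(\alpha S)^{1/2}$, where $U$ is an orthogonal polar factor of $Y$. So $k(Y)\ge\alpha(\tau_0+\gamma_0)/2-O(\sqrt\varepsilon)$, which gives (G3) for small $\varepsilon$.

Lemma~\ref{lem:minor} now gives a gadget for $\cS$ with $p\le2q$, and we append zero rows to $M$.
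\end{proof}

\begin{corollary}[Geometric means]\label{cor:geo}
Let $\cS$ be a closed set without a gadget. Let $u,v,\alpha,\alpha'>0$ and let $\xi$ be a nonnegative measure. If $\alpha\delta_u+\alpha'\delta_v+\xi\in\cS$, then $(\alpha+\alpha')\delta_g+\xi\in\cS$, where $g=(u^\alpha v^{\alpha'})^{1/(\alpha+\alpha')}$.
\end{corollary}
\begin{proof}
Let $u<v$ and $c=\sqrt{uv}$. For $X\in\R^{2q\times q}$, put
\[
\widehat X=\begin{bmatrix}X&cI_{2q}\\cI_q&0\end{bmatrix}.
\]
A singular value decomposition of $X$ splits $\widehat X$ into the blocks $\begin{bsmallmatrix}s&c\\c&0\end{bsmallmatrix}$, one for each singular value $s$ of $X$, and $q$ blocks $[c]$. So $\mu_{\widehat X}=\widehat{\mu_X}$, where $\widehat\rho$ is the average of $\delta_c$ and the images of $\rho$ under the two maps $s\mapsto(\sqrt{s^2+4c^2}\pm s)/2$.

Let $\cS'$ be a minor of $\cS$ and let $\cT=\{\rho:\widehat\rho\in\cS'\}$, a closed set. A gadget for $\cT$ with $p=2q$ gives one for $\cS'$ on replacing $M$ by $\widehat M$. So $\cT$ is solid, by Lemma~\ref{lem:minor} and Theorem~\ref{thm:solid}. In particular, $\delta_{v-u}\in\cT$ implies $\delta_0\in\cT$. This says that in any profile of $\cS$, a part $w(\delta_u+\delta_v+\delta_c)$ with $w$ rational may be replaced by $3w\delta_c$.

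Suppose $\alpha=\alpha'$. As $\cS$ is solid, we may move a small rational mass $w$ from $v$ to $c$. We then repeat the replacement until all but $O(w)$ of $\alpha\delta_u+\alpha\delta_v$ has moved to $c$. Letting $w\to0$ proves this case. If $\alpha/\alpha'$ is rational, cut the two atoms into pieces of equal mass, and repeatedly replace a largest and a smallest piece by two pieces at their geometric mean. All pieces converge to $g$. The general case follows by leaving a small remainder in $\xi$ and taking a limit.
\end{proof}

\subsection{Exposed pairs}

The second construction applies when the feasible matrices nearest to $aI$ can be made to have, approximately, two eigenvalues. Let $s_0<s_1$. We say that $(s_0,s_1)$ is \emph{exposed at $a$} for $\cS$ if for every small $\varepsilon>0$ there is $\eta>0$ with the following property. For every $\zeta>0$, there are a minor $\cT$ of $\cS$ and $\rho_*\in\cT$ such that
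\begin{enumerate}[\upshape (E1)]
\item $\rho_*$ gives mass $1/2$ to each of the intervals $[s_i-\varepsilon,s_i+\varepsilon]$, $i=0,1$;
\item $e_a(\rho)\ge e_a(\rho_*)-\zeta$ for all $\rho\in\cT$;
\item $\int\dist(s,[s_0,s_1])^2\,d\rho\le\varepsilon^2$ for all $\rho\in\cT$ with $e_a(\rho)\le e_a(\rho_*)+\eta$.
\end{enumerate}

\begin{theorem}\label{thm:pair}
Let $(s_0,s_1)$ be exposed at $a$ for a closed set $\cS$. In case \ref{it:sv}, assume also that $\cS$ is solid and $s_0+s_1<a$. Then $\cS$ has a gadget.
\end{theorem}

The inequality is where the rank constraint escapes. The matrices of a given rank nearest to $aI$ have singular values $0$ and $a$, so that $s_0+s_1=a$.

\begin{proof}
Let $\omega=1-(s_0+s_1)/a$ in case \ref{it:sv} and $\omega=1$ in case \ref{it:ev}. Put
\[
\lambda=\tfrac18\omega(s_1-s_0)^2>0,\qquad G=\tfrac14\omega(s_1-s_0)[S,N].
\]
We choose a small $\varepsilon$, which determines $\eta$, and set $K=\varepsilon^{-1/2}$. We then choose $t\le\varepsilon^2$ small in terms of $\eta$, and take $\cT$ and $\rho_*$ for $\zeta=t^3$. Implied constants do not depend on $\varepsilon$ or $t$. By Lemma~\ref{lem:minor}, it suffices to find a gadget for $\cT$.

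Let $p=q=n$, so that $X=Y$, and define $A,B,C$ by
\[
B=(1-t^2K)^{1/2}e^{tS/2},\qquad C=e^{-tS/2},\qquad BAC=\bigl(a-\tfrac12t^2K(s_0+s_1)\bigr)I+t^2G.
\]
Entrywise expansion gives
\[
\norm{e^{tS/2}Xe^{-tS/2}}^2=\norm X^2+t\ip{X,[S,X]}+\tfrac12t^2\norm{[S,X]}^2+O(t^3\norm X^2).
\]
In case \ref{it:sv}, let $X=UH$ be a polar decomposition. In case \ref{it:ev}, let $U=I$ and $H=X$. Then
\begin{equation}\label{eq:expand}
f(X)=c_0+e_a(\mu_X)+\Psi(U,H)+t^2\bigl(k(X)+Kb(X)\bigr)+O(Kt^3\norm X^2/n),
\end{equation}
where
\begin{align*}
n\Psi(U,H)&=2a\tr(H-UH)+t\ip{U^\tp SU-S,H^2},\\
nk(X)&=\tfrac12\norm{[S,X]}^2-2\ip{G,X}+\lambda\norm N^2,\\
nb(X)&=\ip{X-s_0I,s_1I-X}.
\end{align*}
A symmetric matrix with eigenvalues in $\{s_0,s_1\}$ has the form $H_0=\frac12(s_0+s_1)I+\frac12(s_1-s_0)R$, with $R$ symmetric orthogonal. By \eqref{eq:h} and $\tr G=0$,
\begin{equation}\label{eq:value}
k(H_0)-\frac{1-\omega}{2n}\norm{[S,H_0]}^2=\lambda h(R).
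\end{equation}
Set $e_*=e_a(\rho_*)$, $\tau=c_0+e_*+t^2\lambda(\tau_0+\gamma_0/3)$, and $\gamma=t^2\lambda\gamma_0/3$.

\emph{The term $\Psi$.} It vanishes in case \ref{it:ev}. In case \ref{it:sv}, work in an orthonormal basis in which $H=\diag(y_1,\dots,y_n)$, and let $E=U-I$. Since $E^\tp E=EE^\tp=2I-U-U^\tp$ and $\ip{U^\tp SU-S,H^2}=\ip{SU,[E,H^2]}$,
\begin{equation}\label{eq:psi}
\Psi(U,H)=\frac1n\sum_{i,j}(y_i+y_j)\Bigl(\frac a2E_{ij}^2-t(y_i-y_j)(SU)_{ij}E_{ij}\Bigr)\ge-t^2T(H,SU),
\end{equation}
where we have completed the square and set
\[
T(H,Z)\coloneqq\frac1{2an}\sum_{i,j}(y_i+y_j)(y_i-y_j)^2Z_{ij}^2 .
\]
Suppose that $0\preceq H\preceq2aI$, that $H$ commutes with a matrix $H_0$ as above, and that $\norm Z_2\le6$. The rows and columns of $Z$ have bounded norms, so replacing the $y_i$ by the eigenvalues of $H_0$ gives
\begin{equation}\label{eq:T}
T(H,Z)=\frac{1-\omega}{2n}\norm{[Z,H_0]}^2+O\bigl(\norm{H-H_0}/\sqrt n\bigr).
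\end{equation}

\emph{Yes-inputs.} Form $H_0$ from the matrix $R$ of Theorem~\ref{thm:core}. By (E1) and $\tr R=0$, there is a symmetric $H$ commuting with $H_0$ such that $\norm{H-H_0}_2\le\varepsilon$ and the distribution of its eigenvalues converges to $\rho_*$; in case \ref{it:sv} we take $H\succeq0$. In case \ref{it:ev}, let $X=H$. In case \ref{it:sv}, let $X=UH$ with $U=\exp(t[H,S]/a)$, which is orthogonal. The identity in \eqref{eq:psi} then gives $\Psi(U,H)=-t^2T(H,S)+O(t^3)$. In both cases $\mu_X\to\rho_*$, $k(X)=k(H_0)+O(\varepsilon)$, and $b(X)=O(\varepsilon)$. By \eqref{eq:expand}, \eqref{eq:value}, and \eqref{eq:T},
\[
f(X)\le c_0+e_*+t^2\bigl(\lambda\tau_0+O(\sqrt\varepsilon)\bigr)+o(1).
\]
This gives (G2).

\emph{No-inputs.} Suppose $\mu_X\wto\rho\in\cT$ and $f(X)\le\tau+\gamma$, and let $n$ be large. Then $\norm X^2=O(n)$, and \eqref{eq:expand} gives
\[
e_a(\mu_X)+\frac{2a}n\tr(H-X)\le e_*+O(t).
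\]
By (E2), $\liminf e_a(\mu_X)\ge e_a(\rho)\ge e_*-t^3$. It follows that $\tr(H-X)=O(tn)$ and $e_a(\mu_X)\le e_a(\rho)+O(t)$, and that (E3) applies to $\rho$. The function $\dist(s,[s_0,s_1])^2-(s-a)^2$ has linear growth, so
\[
\int\dist(s,[s_0,s_1])^2\,d\mu_X=O(\varepsilon^2).
\]
Obtain $H_0$ from $H$ by rounding each eigenvalue to the nearer of $s_0$ and $s_1$, and let $z=\norm{H-H_0}/\sqrt n$. On $[s_0,s_1]$ we have $(s-s_0)(s_1-s)\ge\dist(s,\{s_0,s_1\})^2$. Hence
\begin{equation}\label{eq:push}
b(X)=b(H)-O(t)\ge z^2-O(\varepsilon).
\end{equation}
We claim that
\begin{equation}\label{eq:lower}
e_a(\mu_X)+\Psi(U,H)+t^2k(X)\ge e_*+t^2\bigl(\lambda h(R)-O(z+\varepsilon)\bigr),
\end{equation}
where $R$ corresponds to $H_0$. In case \ref{it:ev} this follows from $k(X)=k(H_0)+O(z)$ and \eqref{eq:value}.

In case \ref{it:sv}, let $v=\int(s-a)_+^2\,d\mu_X$. As $\cT$ is solid, (E2) applies to $\rho$ clipped at $a$, and so $e_a(\mu_X)\ge e_*+v-2t^3$. Let $H_1$ be $H$ clipped at $2a$. Since $(s^2-4a^2)_+\le4(s-a)_+^2$ and $\norm{U^\tp SU-S}_2\le5$, we have $\Psi(U,H)\ge\Psi(U,H_1)-20tv$. By \eqref{eq:psi},
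\[
e_a(\mu_X)+\Psi(U,H)\ge e_*-2t^3-t^2T(H_1,SU).
\]
Next, $\norm{EH_1^{1/2}}^2=\norm{H_1^{1/2}E}^2=2\tr(H_1-UH_1)=O(tn)$ and $\norm{H_1-H_0}\le z\sqrt n$. So $EH_0$, $H_0E$, and $X-H_0$ all have norm $O((z+\varepsilon)\sqrt n)$. Thus $k(X)=k(H_0)+O(z+\varepsilon)$, and $[SU,H_0]=[S,H_0]U+S[E,H_0]$ has norm $\norm{[S,H_0]}+O((z+\varepsilon)\sqrt n)$. Now \eqref{eq:value} and \eqref{eq:T} give \eqref{eq:lower}.

Finally $Kz^2-O(z)\ge-O(1/K)$ and $h(R)\ge\tau_0+\gamma_0$. Combining \eqref{eq:expand}, \eqref{eq:push}, and \eqref{eq:lower}, we obtain
\[
f(X)\ge c_0+e_*+t^2\bigl(\lambda(\tau_0+\gamma_0)-O(\sqrt\varepsilon)\bigr),
\]
which gives (G3) for small $\varepsilon$.
\end{proof}

\section{Classification}\label{sec:class}

By Lemma~\ref{lem:real}, it remains to prove that a nonempty closed set without a gadget is tame. To \emph{average} a part $\theta\rho$ of a profile $\theta\rho+(1-\theta)\beta$ is to replace it by $\theta\delta_{\bar\rho}$.

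We recall Strassen's theorem \cite{Str}. It states that $\nu\prec\mu$, respectively $\nu\prec_w\mu$, if and only if there are random variables $Y\sim\nu$ and $Z\sim\mu$ with $Y=\mathbb E[Z\mid Y]$, respectively $Y\le\mathbb E[Z\mid Y]$. Now $\mathbb E[Z\mid Y]$ is an $L^2$ limit of conditional expectations of $Z$ on finite partitions. So every $\nu\prec\mu$ is a limit of profiles obtained from $\mu$ by finitely many averagings, and every $\nu\prec_w\mu$ is obtained from such a limit by moving mass downwards.

\subsection{Finding exposed pairs}

A set may have many profiles nearest to $\delta_a$, and none of them need have two atoms. We take one whose support is nearly as wide as possible, and prescribe all of it except a little mass at each end.

\begin{lemma}\label{lem:diam}
Let $\cT_1,\cT_2,\dots$ be minors of $\cS$ that all contain a profile $\rho_0$ which is not a point mass. Let $a\in\R$, $L>0$, and $e_*=e_a(\rho_0)$. Assume that
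\begin{equation}\label{eq:tail}
\liminf_{j\to\infty}\Bigl(e_a(\rho_j)-\frac12\int(\abs s-L)_+^2\,d\rho_j\Bigr)\ge e_*
\end{equation}
whenever $\rho_j\in\cT_j$ have bounded second moments. Let $\cM$ be the set of $W$-limits of subsequences $\rho_j\in\cT_j$ with $e_a(\rho_j)\to e_*$. Then $\cS$ has a pair exposed at $a$ that is a limit of pairs $(\min\supp\rho,\max\supp\rho)$ with $\rho\in\cM$.
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, if $\rho_j\in\cT_j$ and $e_a(\rho_j)\le e_*+o(1)$ along a subsequence, then $e_a(\rho_j)\to e_*$ and $\int(\abs s-L)_+^2\,d\rho_j\to0$. So a further subsequence converges for $W$, and all profiles in $\cM$ are supported in $[-L,L]$. Let $D$ be the supremum of the diameters of their supports. Then $D>0$, as $\rho_0\in\cM$. Choose a limit $(s_0,s_1)$ of pairs of endpoints with $s_1-s_0=D$.

Given $\varepsilon<D/2$, choose $\rho\in\cM$ with positive mass in both intervals $J_i=(s_i-\varepsilon/2,s_i+\varepsilon/2)$. Restrict to a subsequence of indices along which there are $\rho_j\in\cT_j$ with $\rho_j\to\rho$. Choose closed intervals $I_0,I_1$, of the same rational length $\theta/2$, with $I_i$ in the interior of $Q_\rho^{-1}(J_i)$. Let $\rho_{*j}$ and $\beta_j$ be the distributions of $Q_{\rho_j}$ on $I_0\cup I_1$ and on its complement. Then $\beta_j\to\beta$, where $\beta$ has positive mass in both $J_i$. Consider the minors
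\[
\cT_j'=\{\rho':\theta\rho'+(1-\theta)\beta_j\in\cT_j\}\ni\rho_{*j}.
\]
For large $j$, (E1) holds because the monotone functions $Q_{\rho_j}$ converge to $Q_\rho$ at its continuity points. For any given $\zeta$, (E2) holds for large $j$ by \eqref{eq:tail}, since $e_a$ is linear in the measure.

It remains to find one $\eta$ for which (E3) holds for all large $j$. If there is none, then along a subsequence there are $\rho_j'\in\cT_j'$ with $e_a(\rho'_j)\le e_a(\rho_{*j})+o(1)$ and $\int\dist(s,[s_0,s_1])^2\,d\rho'_j>\varepsilon^2$. By the first paragraph we may assume that $\rho_j'\to\rho'$ and $\theta\rho'+(1-\theta)\beta\in\cM$. The support of this profile meets $J_0$ and $J_1$ and has diameter at most $D$. So $\rho'$ is supported within $\varepsilon/2$ of $[s_0,s_1]$, a contradiction.
\end{proof}

\subsection{Eigenvalue constraints}

\begin{theorem}\label{thm:ev}
In case \ref{it:ev}, a closed set $\cS$ without a gadget is tame.
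\end{theorem}
\begin{proof}
By Strassen's theorem and closedness, it suffices to show that $\cS$ is preserved by averaging parts of rational mass. Otherwise some minor $\cT$ contains a profile of mean $m$ but does not contain $\delta_m$.

For $L>0$, let $\mu_L$ minimize
\[
\int\Bigl(s^2-\frac12(\abs s-L)_+^2\Bigr)d\mu+L(\bar\mu-m)^2
\]
over $\cT$. The integrand lies between $s^2/2$ and $s^2$. So $\mu_L$ exists, its second moment is bounded independently of $L$, and $\bar\mu_L\to m$ as $L\to\infty$. If the restriction of $\mu_L$ to $[-L,L]$ were a single atom for arbitrarily large $L$, then $\delta_m$ would lie in $\cT$. So we may fix $L$ such that $\rho_0$, defined as $\mu_L$ conditioned on $[-L,L]$, is not a point mass.

For large $j$, write $\mu_L=j^{-1}\rho_0+(1-j^{-1})\beta_j$, and let $\cT_j$ be the corresponding minor of $\cT$. Put $a=L(m-\bar\mu_L)$. For $\rho\in\cT_j$, the minimality of $\mu_L$ gives
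\[
e_a(\rho)-\frac12\int(\abs s-L)_+^2\,d\rho\ge e_a(\rho_0)-\frac Lj(\bar\rho-\bar\rho_0)^2 .
\]
So \eqref{eq:tail} holds. Lemma~\ref{lem:diam} and Theorem~\ref{thm:pair} give a gadget, a contradiction.
\end{proof}

\subsection{Singular value constraints}

Here we must also secure the inequality $s_0+s_1<a$. It comes from Corollary~\ref{cor:geo}.

\begin{lemma}\label{lem:chord}
Let $\cT$ be a closed set without a gadget, let $\rho$ minimize $e_a$ over $\cT$, and let $0<u<v$ lie in $\supp\rho$. Then
\begin{equation}\label{eq:chord}
(u^{1-x}v^{x}-a)^2\ge(1-x)(u-a)^2+x(v-a)^2\quad\text{for all }x\in[0,1].
\end{equation}
Moreover, any $0<u<v$ satisfying \eqref{eq:chord} have $u+v<a$.
\end{lemma}
\begin{proof}
Take small parts of $\rho$ within $\varepsilon$ of $u$ and of $v$, with masses in the ratio $(1-x):x$. Lower them to $u-\varepsilon$ and $v-\varepsilon$, and merge them by Corollary~\ref{cor:geo}. The result lies in $\cT$, so $e_a$ has not decreased. Dividing by the mass moved and letting $\varepsilon\to0$ gives \eqref{eq:chord}.

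Choose $c$ so that $\varphi(s)=(s-a)^2-c\log s$ has $\varphi(u)=\varphi(v)$. Then $\varphi$ has a critical point $w\in(u,v)$, and $s\varphi'(s)=2(s-w)(s-w')$ with $w+w'=a$. By \eqref{eq:chord}, $\varphi\ge\varphi(v)$ on $[u,v]$, so $\varphi'(v)\le0$ and $w'\ge v$. Hence $a>u+v$.
\end{proof}

\begin{theorem}\label{thm:sv}
In case \ref{it:sv}, a nonempty closed set $\cS$ without a gadget is tame.
\end{theorem}
\begin{proof}
No minor of $\cS$ has a gadget, so Theorem~\ref{thm:solid} shows that all minors are solid, and Corollary~\ref{cor:geo} applies to them. In particular $\delta_0\in\cS$. Let $r\in[0,1]$ be maximal with $\cR_r\subseteq\cS$; the maximum exists by closedness. We must show that if $\mu\in\cS$ and $\rank\mu>r$, then $\cS$ contains every $\nu\prec_w\mu$.

Averaging does not decrease the rank, and a part can be averaged in small portions. By Strassen's theorem, closedness, and solidity, it therefore suffices to prove the following. If $\mu=\theta\rho+(1-\theta)\beta\in\cS$, with $\theta$ rational and $0<\theta<\rank\mu-r$, then the minor $\cT$ defined by $\theta$ and $\beta$ contains $\delta_{\bar\rho}$.

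Suppose not. The point masses in $\cT$ are then the $\delta_s$ with $s\le m_0$, for some $m_0<\bar\rho$. There is $a_0>m_0$ such that $e_a(\rho)<(a-m_0)^2$ for all $a\ge a_0$. For these $a$, no minimizer of $e_a$ over $\cT$ is a point mass.

First suppose that for every $a\ge a_0$ there is a minimizer of the form $\pi(a)\delta_a+(1-\pi(a))\delta_0$. Comparing its value of $e_a$ with that of the minimizer for $a'$ gives
\[
\pi(a')-\pi(a)\le(a-a')^2/a^2\quad\text{for all }a,a'\ge a_0 .
\]
So $\pi$ has derivative zero and equals a constant $\pi_0>0$. Since $(1-\theta)\rank\beta\ge\rank\mu-\theta>r$, there is $c>0$ with $r'\coloneqq(1-\theta)\beta([c,\infty))>r$. By solidity, for all $a\ge a_0$,
\[
\theta\pi_0\delta_a+r'\delta_c+(1-\theta\pi_0-r')\delta_0\in\cS .
\]
Corollary~\ref{cor:geo} merges the first two atoms at a point that tends to infinity with $a$. Solidity and closedness then give $\cR_{r'}\subseteq\cS$, contradicting the choice of $r$.

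So for some $a\ge a_0$, there is a minimizer $\rho_0$ of $e_a$ over $\cT$ that is neither a point mass nor supported on $\{0,a\}$. By solidity it is supported in $[0,a]$, so its support contains a point $c\in(0,a)$. Let $\cT'=\{\rho':(\rho'+\rho_0)/2\in\cT\}$. Then $\rho_0$ also minimizes $e_a$ over $\cT'$. Clipping at $a$ shows that
\[
e_a(\rho')\ge e_a(\rho_0)+\int(s-a)_+^2\,d\rho'\quad\text{for all }\rho'\in\cT'.
\]
Thus Lemma~\ref{lem:diam} applies with $\cT_j=\cT'$ and $L=a$, and $\cM$ is the set of minimizers of $e_a$ over $\cT'$. Let $(s_0,s_1)$ be the resulting exposed pair.

If $s_0>0$, then $(s_0,s_1)$ is a limit of pairs satisfying \eqref{eq:chord}. It therefore satisfies \eqref{eq:chord}, and $s_0+s_1<a$. Suppose $s_0=0$. For $\rho'\in\cM$, the profile $(\rho'+\rho_0)/2$ minimizes $e_a$ over $\cT$ and has $c$ in its support. So $\max\supp\rho'\le\max(c,a-c)$ by Lemma~\ref{lem:chord}, and again $s_0+s_1<a$. In both cases Theorem~\ref{thm:pair} gives a gadget, a contradiction.
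\end{proof}

Theorems~\ref{thm:ev} and \ref{thm:sv} and Lemma~\ref{lem:real} prove Theorem~\ref{thm:main}(b).

\subsection{Examples}

Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of $X$.

\begin{corollary}
Fix $r,\alpha\in(0,1)$ and $c\ge1$. Theorem~\ref{thm:main}(a) applies to the constraint $\norm X_2\norm X_*\le q$. Theorem~\ref{thm:main}(b) applies to each of the following:
\begin{enumerate}[\upshape (i)]
\item bounded condition number: $\sigma_1\le c\,\sigma_q$;
\item truncated nuclear norm: $\sum_{i>rq}\sigma_i\le q$;
\item Schatten quasinorm: $\sum_i\sigma_i^\alpha\le q$;
\item rank and norm: $\rank X\le rq$ and $\norm X^2\le q$;
\item rank and symmetry: $\rank X\le rq$ and $X=X^\tp$, with or without $X\succeq0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case the defining condition, written in terms of profiles, passes to limits under $\wto$. Conversely, a profile satisfying it is a $W$-limit of feasible profiles. To see this, round its quantile function towards zero to a constant on each of $q$ equal intervals, and rescale by $1-o(1)$ if necessary. So all the constraints are regular.

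The first limit set is tame because $\bar\mu$ and $\max\supp\mu$ are monotone under $\prec_w$. In (i), the limit set contains $\delta_1$ but not $(\delta_0+\delta_1)/2$. In (ii), take $\mu=r\delta_v+(1-r)\delta_1$ with $v$ large. In (iii), take $\mu=(\delta_0+\delta_v)/2$ with $v^\alpha=2$. In (iv) and (v), take $\mu=r\delta_1+(1-r)\delta_0$. Each time $\mu\in\cS$ and $\delta_{\bar\mu}\notin\cS$, and in (ii)--(iv) we also have $\cR_{\rank\mu}\not\subseteq\cS$.
\end{proof}

\section{Conclusion}

For regular orthogonally invariant constraints, convexity and the invariance of rank under $X\mapsto BXC$ are the only sources of approximation schemes for \eqref{eq:main}, unless $\mathrm P=\mathrm{NP}$. The classification has three limits. It concerns fixed accuracy, and so does not see conditions that can be enforced by a perturbation of norm $o(\sqrt q)$, such as one prescribed eigenvalue. It excludes constraints like $\norm X^2=q$, which are not regular because a few singular values may carry a fixed share of the norm. Finally, in case \ref{it:sv} it allows rectangular matrices. If only square matrices are allowed, then $\abs{\det X}\ge1$ also survives the substitution $X\mapsto BXC$, and we do not know whether determinants are the only further exception.

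\end{document}
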